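\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rvec}{\mathbf r}
\newcommand{\xvec}{\mathbf x}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{The Highest Possible Elo Rating After $k$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose $n$ equally rated players hold a tournament of $k$ rounds, each playing at most once per round, and you choose every pairing and every result. How high can you push one Elo rating? Shah left this question open. This paper answers it for Elo systems whose pot function is $\frac12$-Lipschitz and light-tailed, which includes the system used in chess. The answer is found up to a factor $1+o(1)$ outside the window $n=\Theta(\sqrt k)$, and up to a constant factor inside it. There are two phase transitions. For pot size $1$ and the logistic pot function $1/(1+e^{-cz})$ with $0<c\le2$, the highest rating is asymptotic to $\frac{n-1}{2c}\log(k/n^2)$ when $n=o(\sqrt k)$. For larger but subexponential $n$ it is asymptotic to $\sqrt{2vk\log(n/\sqrt k)}$, with $v$ explicit. For exponential $n$ it is linear in $k$, with a slope given by a variational formula. The slope first reaches its ceiling of $\frac12$ at $n=e^{H(c/4)k}$, where $H$ is the binary entropy. For chess with $K$-factor $20$ this is about $1.14^k$ players, where a knockout needs $2^k$.
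\end{abstract}

\section{Introduction}
The Elo system \cite{elo} rates the players of a game by moving points from one to the other after each result. Shah \cite{shah} asked how high a rating can be manufactured by $n$ colluding players in $k$ games. For the standard system, he showed that the answer is $\min(n,k^{1/3})$ up to logarithmic factors. Counting games is the right model when each game costs money. When the scarce resource is time, games can be played side by side, and Shah's paper ends by proposing this variant: \textbf{if $n$ players start level and nobody plays twice in the same round, how high can a rating be after $k$ rounds?} That question is the subject of this paper.

We first recall the rules, in Shah's terminology. A \emph{pot function} is a nondecreasing $\sigma:\R\to[0,1]$ with $\sigma(z)+\sigma(-z)=1$. When $A$ plays $B$, their ratings become
\begin{equation}\label{eq:update}
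r_A'=r_A+\omega-\sigma(r_A-r_B),\qquad r_B'=r_B+(1-\omega)-\sigma(r_B-r_A),
\end{equation}
where $\omega$ is $1$, $\frac12$ or $0$ according as $A$ wins, draws or loses. So a player who leads by $z$ and wins takes $\sigma(-z)$ points from the opponent. Ratings are measured in units of the pot size $K$. In these units chess uses $\sigma(z)=1/(1+e^{-cz})$ with $c=K\log(10)/400$, which is less than $\frac14$ for the usual values $10\le K\le40$.

There is a good deal of work on problems in which moves are counted one at a time. Cube-root laws like Shah's hold for block stacking \cite{overhang}, for controlled diffusion on the line \cite{fpr}, and for the carpool problem \cite{ajtai,bpss,lei}. Elo with random results is studied in, for example, \cite{otz}. The closest earlier work on rounds concerns liar games, in which chips on a line move up or down by a fixed amount each round \cite{cooperellis}. That is what happens in Elo when only equally rated players meet, which for chess turns out to lose a factor of about three (Section \ref{sec:liar}). We know of no earlier treatment of Shah's question itself.

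\subsection{Setting and results}
All $n\ge2$ players start at $0$. A \emph{round} is a set of games between disjoint pairs, with results of our choosing. Let $R(n,k)$ be the highest rating attainable after $k$ rounds. Logarithms are natural, and implied constants may depend on $\sigma$. Throughout, we assume
\begin{equation}\tag{L}\label{L}
|\sigma(z)-\sigma(z')|\le\tfrac12|z-z'|\quad\text{for all }z,z'.
\end{equation}
This says that $z\mapsto z+\sigma(-2z)$ is nondecreasing, which rules out the `slingshot' effect noted in \cite{shah}. For the logistic function it means $c\le2$. We also use the tail condition
\begin{equation}\tag{T$_p$}\label{T}
z^p\sigma(-z)\text{ is nonincreasing for all large }z,
\end{equation}
and call $\sigma$ \emph{light-tailed} if this holds for every $p$.

Each range of $n$ is governed by its own quantity. For $t>0$ let $\zeta(t)$ be the unique positive solution of $z=t\,\sigma(-z)$. Next let
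\[
v=\sup_{z\ge0}\ \sigma(-z)\bigl(z+\sigma(-z)\bigr).
\]
Finally, for $\lambda\ge0$ and $\alpha>0$ let
\[
\Gamma_z(\lambda)=\log\frac{\cosh\bigl(\lambda z/2+\lambda\sigma(-z)\bigr)}{\cosh(\lambda z/2)},\qquad
\Lambda(\lambda)=\sup_{z\ge0}\Gamma_z(\lambda),\qquad
U(\alpha)=\inf_{\lambda>0}\frac{\alpha+\Lambda(\lambda)}{\lambda}.
\]
The derivative of $\log\cosh x$ is at most $\min(x,1)$ for $x\ge0$, so
\begin{equation}\label{eq:Lambda}
\log\cosh(\lambda/2)=\Gamma_0(\lambda)\le\Lambda(\lambda)\le\min\left(v\lambda^2/2,\ \lambda/2\right).
\end{equation}
It follows that $0<U\le\frac12$. Also $U$ is concave, hence continuous.

The rest of the paper has four sections.
\begin{enumerate}
\item[] Section \ref{sec:few}: for $n=O(\sqrt k)$, a ladder in which only neighbors play is compared with a matching upper bound.
\item[] Section \ref{sec:lower}: strategies for larger $n$ are built from a positivity theorem for polynomials.
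\item[] Section \ref{sec:upper}: these strategies are shown to be asymptotically optimal.
\item[] Section \ref{sec:dis}: remaining questions and related problems are discussed.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $\sigma$ satisfy \eqref{L}, and \eqref{T} for some $p>1$. Let $k\to\infty$ and $n=n(k)\ge2$.
\begin{enumerate}
\item[(a)] If $n=O(\sqrt k)$, then $R(n,k)=\Theta\bigl(n\,\zeta(k/n^2)\bigr)$. If $n=o(\sqrt k)$ and $\sigma$ is light-tailed, then
\[R(n,k)\sim\frac{n-1}2\,\zeta(k/n^2).\]
\item[(b)] If $n/\sqrt k\to\infty$ and $\log n=o(k)$, then
\[R(n,k)\sim\sqrt{2vk\log(n/\sqrt k)}.\]
\item[(c)] If $(\log n)/k\to\alpha\in(0,\infty)$, then
\[R(n,k)\sim U(\alpha)\,k.\]
One always has $R(n,k)\le k/2$, with equality for $n\ge2^k$.
\item[(d)] Suppose also that $a=\sigma'(0)>0$ exists and $\sigma(z)\le\frac12+az$ for $z\ge0$. Then $U(\alpha)=\frac12$ if and only if
\[\alpha\ge H(a):=-a\log a-(1-a)\log(1-a).\]
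\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is Theorem \ref{thm:few}. The lower bounds in (b) and (c) are Theorems \ref{thm:middle} and \ref{thm:exp}, and the upper bounds are Theorem \ref{thm:upper}. The winner of a knockout among $2^k$ players is rated $k/2$. Part (d) is Theorem \ref{thm:entropy}.
\end{proof}

\begin{remark}
The proofs of (c) and (d) use no tail condition. When $\log n/\log k\to\infty$, the proof of (b) needs only $v<\infty$ in place of \eqref{T}, and so it also covers Cauchy pot functions satisfying \eqref{L}.
\end{remark}

Table \ref{tab} lists three examples. For chess with $K=20$ one computes $v\approx2.47$, attained when the favorite leads by about $215$ chess points. In the range (b), then, the efficient games are decided mismatches. The second transition is at $n=e^{H(a)k}\approx1.14^k$.

\begin{table}[h]\centering
\begin{tabular}{@{}lllll@{}}
\toprule
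& $\sigma(z)$ & $a$ & $\zeta(t)$ as $t\to\infty$ & $v$\\
\midrule
Logistic & $\frac1{1+e^{-cz}}$ & $\frac c4$ & $\sim\frac1c\log t$ & $\max_{0<s\le1/2}\left(s^2+\frac sc\log\frac{1-s}s\right)$\\[1ex]
Gaussian & $\mathcal N(cz)$ & $\frac c{\sqrt{2\pi}}$ & $\sim\frac1c\sqrt{2\log t}$ & $\max_{0<s\le1/2}\left(s^2-\frac sc\,\mathcal N^{-1}(s)\right)$\\[1ex]
Uniform & $\min(1,\max(0,\frac12+cz))$ & $c$ & $\frac t{2+2ct}$ & $\frac1{16c(1-c)}$\\
\bottomrule
\end{tabular}
\caption{Three light-tailed families. Here $\mathcal N$ is the standard normal distribution function. All the hypotheses of Theorem \ref{thm:main} hold when $0<a\le\frac12$.}\label{tab}
\end{table}

\section{Case of $n=O(\sqrt k)$}\label{sec:few}
With few players, the natural plan is to line them up in a ladder and pass points upward. Suppose players $1,\dots,m$ start with ratings satisfying $r_j-r_{j+1}=y$, and the only games are wins of $j$ over $j+1$. Write $F_j$ for the total that $j$ has taken from $j+1$, with $F_0=F_m=0$. Then the rating of $j$ has changed by $F_j-F_{j-1}$.

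Each adjacent pair can meet every other round. If a game is worth $s$ points, we can therefore hope to move $s/2$ points per round. We aim for a fraction $\phi_j$ of this: \textbf{in round $t$, for each $j\equiv t\pmod 2$, have $j$ beat $j+1$ if $F_j<\frac s2t\phi_j$.} The next lemma says that the ladder keeps to this schedule. It is stated generally enough to be used again in Section \ref{sec:lower}.

\begin{lemma}\label{lem:ladder}
Let $z\ge0$, let $s=\sigma(-z)$, and let $\tau$ be a positive integer. Let $\phi_0,\dots,\phi_m\in[0,1]$ with $\phi_0=\phi_m=0$. Suppose $D_j=2\phi_j-\phi_{j-1}-\phi_{j+1}$ satisfies
\[D_j\ge0\quad\text{and}\quad y+\frac{s\tau}2D_j\le z+s\qquad(1\le j<m).\]
Then after $\tau$ rounds of this strategy,
\[\frac s2(\tau-1)\phi_j\le F_j\le\frac s2\tau\phi_j+1.\]
\end{lemma}
\begin{proof}
The upper bound holds because a game moves at most one point. For the lower bound, we show by induction that $F_j\ge\frac s2t\phi_j$ after round $t$ whenever $j\equiv t\pmod2$. This is trivial for $t=-1,0$, when all totals are zero, and for $j=0,m$.

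Let $1\le t\le\tau$ and $1\le j<m$. Before round $t$ we have $F_j\ge\frac s2(t-2)\phi_j$ and $F_{j\pm1}\ge\frac s2(t-1)\phi_{j\pm1}$, and player $j$ leads player $j+1$ by
\[g=y+2F_j-F_{j-1}-F_{j+1}.\]
If they do not play, the claim already holds. If they play and $g\le z$, then at least $s\ge s\phi_j$ points move, which suffices. If $g>z$, then by \eqref{L} at least $s-(g-z)/2$ points move. The new total is then at least
\[
\frac s2+\frac{z+s-y}2+\frac{F_{j-1}+F_{j+1}}2
\ \ge\ \frac s2+\frac{s\tau}4D_j+\frac s2(t-1)\left(\phi_j-\frac{D_j}2\right)
\ \ge\ \frac s2t\phi_j.\qedhere
\]
\end{proof}

An upper bound has to allow for all pairings. We place a rigid barrier above the ratings and bound the speed at which it can be pushed. Fix $b_1\ge\dots\ge b_n$ such that the gaps $g_j=b_j-b_{j+1}$ are nonincreasing in $j$. For a vector of ratings $\rvec$, let $h(\rvec)$ be the least $h$ such that
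\begin{equation}\label{eq:barrier}
\sum_{i\in S}(r_i-h)\le b_1+\dots+b_{|S|}\quad\text{for every set $S$ of players.}
\end{equation}
In particular $\max\rvec\le h(\rvec)+b_1$.

Let $\psi(g)\ge0$ be the supremum of what a player can gain in a game which leaves them at least $g$ ahead of their opponent. Before such a game their lead was at least $g-2$, so $\psi(g)\le\sigma(2-g)$. Put
\[\Psi(g)=\sum_{d\ge1}\psi\left(\frac{d+1}2\,g\right).\]
The idea of the next lemma is that a set which touches the barrier is well separated from everyone else, so it cannot have gained much.

\begin{lemma}\label{lem:barrier}
Suppose a round takes $\rvec$ to $\rvec'$. Then there is $j\in\{1,\dots,n\}$ such that at least $j$ entries of $\rvec'$ are at least $h(\rvec')+b_j$, and
\[h(\rvec')-h(\rvec)\le\Psi(g_j)/j,\]
where the right side is read as $0$ if $j=n$.
\end{lemma}
\begin{proof}
Let $h'=h(\rvec')$. Take a nonempty $S$ with equality in \eqref{eq:barrier} for $\rvec'$ and $h'$, and let $j=|S|$. Let $W$ be a set of $d$ players inside $S$, and $L$ a set of $d$ players outside it. Applying \eqref{eq:barrier} to $S\setminus W$ and to $S\cup L$ gives, respectively,
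\[
\sum_{i\in W}(r_i'-h')\ge b_{j-d+1}+\dots+b_j,\qquad\sum_{i\in L}(r_i'-h')\le d\,b_{j+1}.
\]
The first inequality with $d=1$ proves the first claim.

Now list the games of the round in which a member of $S$ took points from a nonmember, in increasing order of the member's final lead. No player occurs twice. Let $W$ and $L$ be the members and nonmembers in the first $d$ games. The first $d$ leads then add up to at least
\[\sum_{i=1}^d(b_{j-i+1}-b_{j+1})\ge\frac{d(d+1)}2\,g_j.\]
So the $d$th lead is at least $(d+1)g_j/2$, and the total rating of $S$ rose by at most $\Psi(g_j)$. If $j=n$ it did not change. On the other hand, \eqref{eq:barrier} for $\rvec$ shows that it rose by at least $j(h'-h(\rvec))$.
\end{proof}

\begin{theorem}\label{thm:few}
Assume \eqref{L}, and \eqref{T} for some $p>1$. If $n=O(\sqrt k)$, then $R(n,k)=\Theta(n\,\zeta(k/n^2))$. If $n=o(\sqrt k)$ and $\sigma$ is light-tailed, then $R(n,k)\sim\frac{n-1}2\zeta(k/n^2)$.
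\end{theorem}
\begin{proof}
Write $\zeta=\zeta(k/n^2)$ and $z_\infty=\sup\{z:\sigma(-z)>0\}$. If $n=O(\sqrt k)$ then $\zeta$ is bounded away from $0$, and if $n=o(\sqrt k)$ then $\zeta\to z_\infty$.

For the lower bound, use Lemma \ref{lem:ladder} with $m=n$, $y=0$, $\tau=k$, $z=\zeta$ and $\phi_j=j(n-j)/n^2$. Here $s=\zeta n^2/k$ and $D_j=2/n^2$, so the hypothesis holds. It gives
\[R(n,k)\ge F_1\ge\left(1-\frac1k\right)\frac{n-1}2\,\zeta.\]

For the upper bound, normalize the barrier by $\sum b_j=0$. Then $h(\mathbf 0)=0$ and $b_1=\sum_{j<n}(1-j/n)g_j$. If $u\ge0$ and $\Psi(g_j)\le ju$ for all $j<n$, Lemma \ref{lem:barrier} gives
\begin{equation}\label{eq:fewupper}
R(n,k)\le ku+\sum_{j<n}\left(1-\frac jn\right)g_j.
\end{equation}

Suppose first that $z_\infty<\infty$. A player who gains points had a lead $z<z_\infty$. By \eqref{L}, their final lead is at most $z+2\sigma(-z)\le z_\infty$. Thus $\Psi(g)=0$ for $g>z_\infty$, and \eqref{eq:fewupper} gives $R(n,k)\le\frac{n-1}2z_\infty$. Both claims follow.

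Now suppose $z_\infty=\infty$. Let $z_p>0$ be a point beyond which \eqref{T} applies, and let $z=\max(\zeta,z_p)$. Then $\sigma(-z)\le zn^2/k$. For $\beta\ge1$,
\[
\Psi(2+\beta z)\le\sum_{d\ge1}\sigma\left(-\frac{d+1}2\beta z\right)\le c_p\,\beta^{-p}\,\frac{zn^2}k,\qquad\text{where }c_p=\sum_{d\ge1}\left(\frac2{d+1}\right)^p.
\]
So we may take $u=nz/(pk)$ and $g_j=2+(pc_pn/j)^{1/p}z$. Since $\sum_{j\le n}\bigl((n/j)^{1/p}-1\bigr)\le n/(p-1)$, we obtain
\[
R(n,k)\le\frac{nz}p+(n-1)+(pc_p)^{1/p}\left(\frac{n-1}2+\frac n{p-1}\right)z.
\]
This is $O(n\zeta)$ when $n=O(\sqrt k)$. When $n=o(\sqrt k)$ we have $\zeta\to\infty$, so eventually $z=\zeta$ and
\[
\limsup\frac{R(n,k)}{(n-1)\zeta/2}\le\frac4p+(pc_p)^{1/p}\left(1+\frac4{p-1}\right).
\]
For light-tailed $\sigma$ we can let $p\to\infty$, and the right side tends to $1$.
\end{proof}

\section{Lower bound for general $n$}\label{sec:lower}
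With many players we can afford to abandon some as we go. A knockout does this: in each round it abandons half the field, and the rest advance by $\frac12$. Games between unequal players can be more economical, but they are harder to organize, because each player needs an opponent at the right distance in every round.

We therefore look for a \emph{convoy}: an arrangement of ratings which reproduces itself a little higher up, with a slightly smaller population. The following monotonicity property gives us room to build one.

\begin{lemma}\label{lem:lower}
$R(n,k)$ is unchanged if we may also lower any ratings, by any amounts, between rounds.
\end{lemma}
\begin{proof}
For a fixed result, both expressions in \eqref{eq:update} are nondecreasing in $r_A$ and in $r_B$, by \eqref{L}. Given a strategy which lowers ratings, play the same games with the same results and skip the lowering. By induction, every rating is at least what it would have been.
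\end{proof}

We will need convoys at two different scales, so we construct them in an abstract game.

\begin{definition}
Tokens sit on the real line. A \emph{move} is a pair $(\xvec,\tilde\xvec)$ of real vectors of the same length $q$. Playing it at offset $r\in\R$ sends $q$ tokens at $r+x_1,\dots,r+x_q$ to $r+\tilde x_1,\dots,r+\tilde x_q$. Its \emph{rate} is the function
\[\lambda\mapsto\log\frac{\sum_ie^{\lambda\tilde x_i}}{\sum_ie^{\lambda x_i}}.\]
In one \emph{step} we may play any number of moves from a given list, at any offsets, on disjoint sets of tokens. Tokens may be lowered freely before and after each step.
\end{definition}

The sum of $e^{\lambda x}$ over all token positions $x$ limits how fast a convoy can travel, and there is one such limit for each $\lambda$. We will show that there is no other obstruction. The tool is P\'olya's theorem \cite{polya}: \emph{if a real polynomial $Q$ is positive on $[0,\infty)$, then $(1+w)^NQ(w)$ has nonnegative coefficients for all large $N$.}

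Call a real Laurent polynomial $\sum c_jw^j$ \emph{top-heavy} if $\sum_{j\le J}c_j\ge0$ for every $J$. This property is preserved under multiplication by a Laurent polynomial with nonnegative coefficients.

\begin{lemma}\label{lem:poly}
Let $P_1,\dots,P_m$ be real Laurent polynomials such that $\max_iP_i(w)>0$ for each $w\in(0,1]$. Then there are Laurent polynomials $M_i$ with nonnegative coefficients, not all zero, such that $\sum_iM_iP_i$ is top-heavy.
\end{lemma}
\begin{proof}
Discard any $P_i$ which is zero. After multiplying by powers of $w$, we may assume that each $P_i$ is a polynomial with $P_i(0)\ne0$. Some $P_i$ is positive at points arbitrarily close to $0$, and hence at $0$. Therefore $\sum_i\max(P_i,0)P_i>0$ on all of $[0,1]$.

Approximate $\sqrt{\max(P_i,0)}$ uniformly on $[0,1]$ by a polynomial, square it, and add a small positive constant. This gives polynomials $Q_i$, positive on $\R$, such that $P=\sum_iQ_iP_i$ is positive on $[0,1]$. Factoring out the roots of $P$ in $(1,\infty)$, write
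\[P(w)=P^*(w)\prod_l(1-\gamma_lw),\]
where $0<\gamma_l<1$ and $P^*$ is positive on $[0,\infty)$. Set
\[M_i=(1+w)^NQ_i\prod_l\left(1+\gamma_lw+\dots+(\gamma_lw)^{N-1}\right),\]
so that
\[\sum_iM_iP_i=(1+w)^NP^*\cdot\prod_l(1-\gamma_l^Nw^N).\]
For large $N$, P\'olya's theorem shows that each $M_i$ and $(1+w)^NP^*$ have nonnegative coefficients. The last product has constant term $1$, and its other coefficients have total absolute value at most $\prod_l(1+\gamma_l^N)-1$. For large $N$ this is below $1$, so the product is top-heavy.
\end{proof}

\begin{remark}
Lemma \ref{lem:poly} is a one-variable relative of the positivity criterion of Einsiedler, Mouat and Tuncel \cite{emt}. For a single polynomial it is close to known results on `catalysts' for stochastic domination \cite{an,mpst}.
\end{remark}

\begin{lemma}\label{lem:convoy}
Let $0<u'<u$ and $0<\alpha<\alpha'$. Suppose a finite list of moves contains, for each $\lambda\ge0$, a move whose rate at $\lambda$ is at least $\lambda u-\alpha$. Then there is $C$ such that, for every positive integer $T$, at most $Ce^{\alpha'T}$ tokens starting at $0$ suffice to bring a token to $u'T$ in $T$ steps.
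\end{lemma}
\begin{proof}
Let $\delta=u'/d$, with the integer $d$ so large that $2\delta\le u-u'$. In each move, round $\xvec$ up and $\tilde\xvec$ down to multiples of $\delta$. The rounded move can be simulated by lowering tokens, and its rate has dropped by at most $2\lambda\delta$. So for each $\lambda\ge0$ some rounded move has rate at least $\lambda u'-\alpha$.

Represent a token at $j\delta$ by $w^{-j}$, and a collection of tokens by the sum of its monomials. Let $X_i$ and $\tilde X_i$ represent the input and output of the $i$th rounded move. Put $\theta'=e^{-\alpha'}$ and fix $\theta\in(\theta',e^{-\alpha})$. Substituting $w=e^{-\lambda\delta}$ shows that the polynomials
\[P_i=\tilde X_i-\theta w^{-d}X_i\]
satisfy the hypothesis of Lemma \ref{lem:poly}. Take the resulting $M_i$, multiply them by a common large constant, and round their coefficients up to integers. We can arrange that the rounding increases each coefficient by a factor of at most $\theta/\theta'$. With the new $M_i$, set
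\[X=\sum_iM_iX_i,\qquad\tilde X=\sum_iM_i\tilde X_i.\]
Then $\tilde X-\theta'w^{-d}X$ is top-heavy.

The nonempty collection $X$ is our convoy. The coefficients of $M_i$ say how often to play move $i$ at each offset, and doing so turns $X$ into $\tilde X$ in one step. Top-heaviness says that, at or above any level, $\tilde X$ has at least $\theta'$ times as many tokens as the translate of $X$ by $u'$. So by matching tokens in rank order, lowering them, and abandoning the extras, one step turns $N$ copies of $X$ into $\lfloor\theta'N\rfloor$ copies of $X$ translated by $u'$.

Translate $X$ so that its highest token is at $0$. Copies of it can then be formed from the starting position by lowering. If we start with $N$ copies, at least $(\theta')^TN-1/(1-\theta')$ remain after $T$ steps. This is positive for $N=\lceil2e^{\alpha'T}/(1-\theta')\rceil$.
\end{proof}

In the first application, a token is a player and a step is a round.

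\begin{theorem}\label{thm:exp}
Assume \eqref{L}. If $(\log n)/k\to\alpha\in(0,\infty)$, then $\liminf R(n,k)/k\ge U(\alpha)$.
\end{theorem}
\begin{proof}
Fix $0<\alpha_0<\alpha_1<\alpha$ and $0<u'<u<U(\alpha_0)$. Then $\Lambda(\lambda)>\lambda u-\alpha_0$ for all $\lambda\ge0$. A win by a player who leads by $z$ is the move
\[(z,0)\mapsto\bigl(z+\sigma(-z),\,-\sigma(-z)\bigr),\]
and its rate is $\Gamma_z$. Since $u<\frac12$, we have $\Gamma_0(\lambda)\ge\lambda u$ for all large $\lambda$. The remaining values of $\lambda$ lie in a compact interval, which is covered by finitely many of the open sets $\{\lambda:\Gamma_z(\lambda)>\lambda u-\alpha_0\}$.

By Lemmas \ref{lem:lower} and \ref{lem:convoy}, $Ce^{\alpha_1k}$ players suffice to reach the rating $u'k$. For large $k$ we have that many. Now let $u'\uparrow U(\alpha_0)$ and $\alpha_0\uparrow\alpha$.
\end{proof}

For subexponential $n$ the speed tends to $0$, and we cannot afford to round ratings down after every game. Instead we let a token be a whole team, and let a move be a long run of the ladder from Section \ref{sec:few}. After rescaling, this move does not depend on the size of the ladder. A single convoy therefore serves all $n$ and $k$.

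\begin{theorem}\label{thm:middle}
Assume \eqref{L} and $v<\infty$. If $\ell=\log(n/\sqrt k)$ satisfies $\ell\to\infty$ and $\ell=o(k)$, then
\[R(n,k)\ge(1-o(1))\sqrt{2vk\ell}.\]
\end{theorem}
\begin{proof}
\textbf{The move.} Fix $0<v'<v$. Choose $z\ge0$, a spacing $0<y<z+s$ where $s=\sigma(-z)$, and a function $\phi(\xi)=1-(2\xi-1)^{2N}$ with $N$ a positive integer, so that
\[sy\int_0^1\phi>v'.\]
Choose $\kappa>0$ with $y+\frac{s\kappa}2\max_{[0,1]}|\phi''|\le z+s$, and define
\[x(\xi)=-y\xi,\qquad\tilde x(\xi)=-y\xi+\frac{s\kappa}2\phi'(\xi).\]
For all large $m$, Lemma \ref{lem:ladder} applies with $\phi_j=\phi(j/m)$ and $\tau=\lfloor\kappa m^2\rfloor$. It takes $m$ players with ratings $m\,x(j/m)$ to ratings
\begin{equation}\label{eq:supermove}
-yj+\frac{s\tau}2(\phi_j-\phi_{j-1})+O(1)=m\,\tilde x(j/m)+O(1),
\end{equation}
with the error bounded uniformly in $j$ and $m$.

\textbf{Its rate.} Let $\Gamma(\lambda)=\log\bigl(\int_0^1e^{\lambda\tilde x}\big/\int_0^1e^{\lambda x}\bigr)$. Using $e^{\lambda\tilde x}\ge e^{\lambda x}(1+\lambda(\tilde x-x))$ and integrating by parts,
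\[
e^{\Gamma(\lambda)}\ge1+\frac{\kappa sy\lambda^2}2\cdot\frac{\int_0^1\phi\,e^{\lambda x}}{\int_0^1e^{\lambda x}}.
\]
Hence $\Gamma>0$ on $(0,\infty)$, and $\Gamma(\lambda)\ge\kappa v'\lambda^2/2$ on some interval $[0,\lambda_0]$ with $\lambda_0>0$. As $\lambda\to\infty$, the ratio $\Gamma(\lambda)/\lambda$ tends to $\max\tilde x-\max x=s\kappa\phi'(0)/2>0$. So $u=\inf_{\lambda\ge\lambda_0}\Gamma(\lambda)/\lambda$ is positive. Completing the square on $[0,\lambda_0]$, we get
\[\Gamma(\lambda)\ge\lambda u-\alpha\quad\text{for all }\lambda\ge0,\qquad\text{where }\alpha=\frac{u^2}{2\kappa v'}.\]

\textbf{Teams.} Fix $0<\eps<\frac12$ and cut $[0,1]$ into $q$ equal intervals. On the $i$th interval let $x_i=\max x$ and $\tilde x_i=\min\tilde x-1/q$. Fix $q$ so large that the move $(\xvec,\tilde\xvec)$ has rate at least $\Gamma(\lambda)-\eps u\lambda$ for all $\lambda\ge0$. This is possible by uniform continuity of $x$ and $\tilde x$.

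Let $m$ be a multiple of $q$, and let a token at $r$ stand for a team of $m/q$ players rated $mr$. To play the move, lower the $q$ teams into a ladder, run the ladder, and lower the players back into teams. By \eqref{eq:supermove} this works once $m$ is large, and it takes at most $\kappa m^2$ rounds. Moves on disjoint teams run at the same time.

Apply Lemma \ref{lem:convoy} with $u'=(1-2\eps)u$ and $\alpha'=(1+\eps)\alpha$. It gives $C$, independent of $m$ and $T$, such that $Cme^{\alpha'T}$ players can reach the rating $u'mT$ within $\kappa m^2T$ rounds.

\textbf{Parameters.} Take $T=\lfloor(\ell-\log C)/\alpha'\rfloor$, and let $m$ be the largest multiple of $q$ with $\kappa m^2T\le k$. Then $T\to\infty$ and $m\to\infty$. Eventually $m\le\sqrt k$, so we use at most $\sqrt k\,e^\ell=n$ players. The rating reached is
\[u'mT\sim u'\sqrt{\frac{k\ell}{\kappa\alpha'}}=\frac{1-2\eps}{\sqrt{1+\eps}}\sqrt{2v'k\ell}.\]
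Finally let $\eps\downarrow0$ and $v'\uparrow v$.
\end{proof}

\section{Upper bound for general $n$}\label{sec:upper}
We begin with an exponential potential, a standard device in balancing games \cite{spencer}. For $\lambda\ge0$ let $\Phi(\rvec)=\sum_ie^{\lambda r_i}$.

\begin{lemma}\label{lem:potential}
A round multiplies $\Phi$ by at most $e^{\Lambda(\lambda)}$.
\end{lemma}
\begin{proof}
Two players with mean rating $x$ and difference $z\ge0$ contribute $2e^{\lambda x}\cosh(\lambda z/2)$ to $\Phi$. Their game preserves $x$. Let $z'=z+2\sigma(-z)$. The favorite's lead becomes $z'$, $z'-1$ or $z'-2$. By \eqref{L} we have $z'\ge1$, so $z'$ is the largest of the three in absolute value. The contribution is therefore multiplied by at most $e^{\Gamma_z(\lambda)}$. The contributions of idle players do not change, and $\Lambda\ge0$.
\end{proof}

Applied to the top player, this bound gives $\log n$ where Theorem \ref{thm:middle} has $\log(n/\sqrt k)$. For polynomial $n$ that changes the leading constant. The loss occurs at the very top of the field, where there are too few players to supply good opponents. So we use $\Phi$ only to locate the player of rank $\sqrt k$, and use the barrier for those above.

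\begin{theorem}\label{thm:upper}
Assume \eqref{L}. For all $n$ and $k$,
\[R(n,k)\le k\,U\left(\frac{\log n}k\right)\le\min\left(\frac k2,\ \sqrt{2vk\log n}\right).\]
If \eqref{T} holds for some $p>1$, there is a constant $C$ such that for all $n\ge\sqrt k$,
\[R(n,k)\le\sqrt{2vk\log(n/\sqrt k)}+C\sqrt k.\]
\end{theorem}
\begin{proof}
Lemma \ref{lem:potential} gives $e^{\lambda R(n,k)}\le ne^{k\Lambda(\lambda)}$. Optimizing over $\lambda$ and using \eqref{eq:Lambda} proves the first statement.

For the second, let $x_0=\sqrt{2vk\log(n/\sqrt k)}$ and $\lambda=x_0/(vk)$. After any round, the number of players rated at least $x_0$ is at most
\begin{equation}\label{eq:count}
e^{-\lambda x_0}\Phi\le ne^{vk\lambda^2/2-\lambda x_0}=\sqrt k.
\end{equation}
By \eqref{T} we have $\psi(g)\le\sigma(2-g)=O(g^{-p})$. So there is $C_1\ge1$ with $\Psi(g)\le C_1g^{-p}$ for all $g\ge1$. Use the barrier with $b_n=0$ and
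\[g_j=\begin{cases}(C_1\sqrt k/j)^{1/p}&j\le\sqrt k,\\0&j>\sqrt k.\end{cases}\]
Then $h(\mathbf 0)\le0$ and $b_1\le C_1^{1/p}\frac p{p-1}\sqrt k$. Also $\Psi(g_j)/j\le1/\sqrt k$ for $j\le\sqrt k$.

Consider a round which ends with $h>x_0$, and take $j$ from Lemma \ref{lem:barrier}. Since $b_j\ge0$, at least $j$ players are above $x_0$. Thus $j\le\sqrt k$ by \eqref{eq:count}, and the round raised $h$ by at most $1/\sqrt k$. By induction, $h\le x_0+t/\sqrt k$ after $t$ rounds. Hence $R(n,k)\le x_0+\sqrt k+b_1$.
\end{proof}

It remains to find where $U$ reaches $\frac12$. This is decided by games between nearly equal players, which is why the answer depends only on the slope of $\sigma$ at $0$.

\begin{theorem}\label{thm:entropy}
Assume \eqref{L}. Suppose $a=\sigma'(0)>0$ exists and $\sigma(z)\le\frac12+az$ for $z\ge0$. Then $U(\alpha)=\frac12$ if and only if $\alpha\ge H(a)$.
\end{theorem}
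\begin{proof}
We have $U(\alpha)=\frac12$ exactly when $\alpha\ge\sup_{\lambda>0}(\lambda/2-\Lambda(\lambda))$, so we must show that this supremum is $H(a)$. With $s=\sigma(-z)$,
\begin{equation}\label{eq:deficit}
\frac\lambda2-\Gamma_z(\lambda)=\lambda\left(\frac12-s\right)+\log\left(1+e^{-\lambda z}\right)-\log\left(1+e^{-\lambda(z+2s)}\right).
\end{equation}
For $0<a\le\frac12$, the minimum of $ax+\log(1+e^{-x})$ over $x\ge0$ is $H(a)$, attained at $x=\log\frac{1-a}a$. Take $z=x/\lambda$ in \eqref{eq:deficit} and use $\frac12-s\le az$. This gives $\lambda/2-\Lambda(\lambda)\le H(a)$.

Conversely, let $0<a'<a$. There is $z_0>0$ such that $\frac12-\sigma(-z)\ge a'\min(z,z_0)$ for all $z\ge0$. Since $z+2s\ge1$, equation \eqref{eq:deficit} gives
\[\frac\lambda2-\Lambda(\lambda)\ge\min\bigl(H(a'),\lambda a'z_0\bigr)-e^{-\lambda}.\]
Let $\lambda\to\infty$ and then $a'\uparrow a$.
\end{proof}

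\section{Discussion}\label{sec:dis}
\subsection{Remaining questions}
In the window $n=\Theta(\sqrt k)$ we have shown only that $R(n,k)=\Theta(\sqrt k)$. \textbf{Does $R(\lfloor\beta\sqrt k\rfloor,k)/\sqrt k$ converge for each $\beta>0$?} We expect that it does, and that the limit is the position of the front in a nonlinear diffusion equation. The obstacle is that a typical player then has only a bounded number of useful opponents, so the fine arrangement of the ratings matters.

For pot functions with polynomial tails and $n=o(\sqrt k)$, the leading constant is also open. And what happens without \eqref{L}? For a very steep pot function Lemma \ref{lem:lower} loses its justification, since a higher rating before a game can mean a lower one after it.

\subsection{Connection to liar games and maximum overhang}\label{sec:liar}
Shah's strategy for $k$ games uses only equally rated opponents. Its parallel version resembles a Swiss tournament: \textbf{in each round, form as many equally rated pairs as possible, and allow no draws.} It does not matter who wins, so only the pairings need to be arranged. The process is a close relative of the liar machine of Cooper and Ellis \cite{cooperellis}, and like theirs it can be compared with a random walk.

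\begin{theorem}
Under the hypotheses of Theorem \ref{thm:main}(b), this strategy ends with a highest rating asymptotic to $\sqrt{\frac12k\log(n/\sqrt k)}$.
\end{theorem}
\begin{proof}
Every game has rate $\Gamma_0(\lambda)\le\lambda^2/8$, so the proof of Theorem \ref{thm:upper} applies with $\frac14$ in place of $v$. This gives the upper bound.

All ratings lie in $\frac12\Z$. For $x\in\frac12\Z$, let $V_t(x)=\sum_i(r_i-x)_+$ after round $t$. The number of players at $x$ is
\[N=2\left(V_t(x+\tfrac12)+V_t(x-\tfrac12)-2V_t(x)\right).\]
A game at $x$ raises $V_t(x)$ by $\frac12$ and changes no other value. Hence
\[V_{t+1}(x)=V_t(x)+\tfrac12\lfloor N/2\rfloor\ge\tfrac12\left(V_t(x+\tfrac12)+V_t(x-\tfrac12)\right)-\tfrac14.\]
So $V_k(x)\ge n\,\mathbb E(W_k-x)_+-k/4$, where $W_k$ is a sum of $k$ independent fair steps of size $\pm\frac12$.

Let $\ell=\log(n/\sqrt k)$, fix $0<\eps<1$, and take $x=(1-\eps)\sqrt{k\ell/2}+O(1)$. The moderate deviation estimate for the binomial distribution says that $\log\Pr(W_k\ge y)\sim-2y^2/k$ when $y/\sqrt k\to\infty$ and $y=o(k)$. Thus $\Pr(W_k\ge x+\sqrt k)\ge e^{-\ell}$ for large $k$. It follows that $V_k(x)\ge k-k/4>0$, so someone is rated above $x$.
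\end{proof}

In this range, optimal rigging therefore beats the Swiss strategy by the factor $2\sqrt v$. For chess with $K=20$ this is about $3.1$.

Shah also asked whether the mass movement argument behind the $O(k^{1/3})$ bound on maximum overhang \cite{overhang} could be adapted to rounds. No bound of that order holds, even with logarithmic factors: under the hypotheses of Theorem \ref{thm:main}, $R(k,k)\sim\sqrt{vk\log k}$. A move in the overhang problem can carry any amount of mass, but it acts on one unit interval. A round acts along the whole line at once.

\end{document}
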